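\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\newtheorem{Ex}{Example}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Co}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Out}{\mathcal{O}}

\begin{document}
\title{A Short Proof of a Corrected Existence Theorem for Inverse Stackelberg Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Averboukh's theorem on the existence of inverse Stackelberg solutions in mixed strategies for differential games with compact control sets. For one follower we prove it under his standing assumption that the set of motions is closed, without his concavity conditions. For two or more followers we show that it is false as stated. We prove that a solution exists when the payoffs are continuous in the mixed controls and each follower's payoff is quasiconcave in his own control. Neither condition can be omitted. The proofs use no value functions, punishment strategies or dynamic programming.
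\end{abstract}
{\small \textbf{Keywords:} inverse Stackelberg games; nonanticipative strategies; relaxed controls.

\vspace{6pt}\noindent\textbf{AMS Subject Classification.} 91A23, 91A65, 49N70.}

\section{Introduction}

This note concerns games in which a leader commits to a rule of reaction to the controls of $n$ followers, and the followers then play a Nash equilibrium. An inverse Stackelberg solution is a rule, together with an equilibrium, that is best for the leader (see \cite{HLO}, \cite{Olsder} for background). In a differential game the rule may not depend on the future.

Kleimenov \cite{Kleimenov} analysed feedback Stackelberg games by means of punishment. Averboukh and Baklanov \cite{AB} used this idea to characterize the solutions in nonanticipative strategies for one follower and to prove that they exist. Averboukh \cite{Av} extended the characterization to many followers. His main existence result, \cite[Theorem 4]{Av}, asserts that a solution in mixed strategies exists under concavity conditions on the followers' terminal and running payoffs. (We refer throughout to the arXiv text.) The argument introduces a family of zero-sum games for each follower. It then uses the existence and continuity of their values, the Bellman principle, a time discretization, a fixed point theorem and the characterization. We know of no other proof for many followers.

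That theorem cannot be proved as stated: for every $n\geq 2$ we give two games that satisfy all its hypotheses and have no solution. Under the usual regularity assumptions on the data, we prove existence in the following cases.
\begin{itemize}
\item There is one follower and, as assumed in \cite{Av}, the set of motions is closed (Theorem \ref{th_one}). This contains the case $n=1$ of \cite[Theorem 4]{Av}.
\item The number of followers is arbitrary, the payoffs are continuous in the mixed controls, and for some control of the leader each follower's payoff is quasiconcave in his own control (Theorem \ref{th_many}). In particular, \cite[Theorem 4]{Av} is true if the dynamics is linear in the state and the controls of different players enter the dynamics and the running payoffs additively (Corollary \ref{co}).
\end{itemize}

The proof for many followers has two steps. A constant strategy of the leader already admits an equilibrium; this is the classical fixed point argument for open-loop games in relaxed controls (see \cite{Roubicek} and the references there). The set of equilibrium outcomes is closed, because after a simple substitution one can pass to the limit in the leader's strategies themselves. Compactness arguments for nonanticipative maps are familiar from zero-sum games. What we add is the substitution (\ref{swap}), which makes the Nash inequalities survive the limit and so replaces the auxiliary zero-sum games.

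Section \ref{sec_game} describes the game and records two standard facts. Section \ref{sec_ex} contains the existence proofs; its two subsections are independent of each other. The counterexamples are in Section \ref{sec_counter}.

\section{Differential Game in Mixed Strategies}\label{sec_game}

The leader has number $0$ and the followers have numbers $1,\ldots,n$. Player $j$ takes his control $u_j$ from a nonempty compact metric space $P_j$, and $u=(u_1,\ldots,u_n)$. The state $x\in\mathbb{R}^d$ obeys $\dot x=f(t,x,u_0,u)$, $x(0)=x_0$, and player $j$ maximizes
$$\sigma_j(x(T))+\int_0^Tg_j(t,x,u_0,u)\,dt.$$
We make the usual regularity assumptions, which \cite{Av} leaves implicit: all the given functions are continuous, $f$ is locally Lipschitz in $x$ uniformly in the other variables, and $|f|\leq c(1+|x|)$.

A mixed (relaxed) control of player $j$ is a weakly measurable map $\lambda$ from $[0,T]$ to the probability measures on $P_j$. Equalities between controls are understood almost everywhere. The set $\M_j$ of these controls carries the weakest topology in which the functionals
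\begin{equation}\label{test}
\lambda\mapsto\int_0^T\!\!\int_{P_j}h(t,u_j)\,\lambda(t,du_j)\,dt,\qquad h\in L^1([0,T];C(P_j)),
\end{equation}
are continuous. It is a convex, compact, metrizable subset of a Hausdorff locally convex space, and the ordinary (Dirac-valued) controls are dense in it \cite[Chapter IV]{Warga}. Let $\M=\M_1\times\ldots\times\M_n$. We write $(\nu_i,\mu_{-i})$ for the profile $\mu\in\M$ with its $i$-th component changed to $\nu_i$.

Set $F=(f,g_0,\ldots,g_n)$. The motion $y=(x,z_0,\ldots,z_n)$ generated by $(\mu_0,\mu)\in\M_0\times\M$ is the solution of
\begin{equation}\label{motion}
\dot y(t)=\int F(t,x(t),u_0,u)\,\mu_0(t,du_0)\ldots\mu_n(t,du_n)
\end{equation}
with $y(0)=(x_0,0)$. The payoffs are $J_j(\mu_0,\mu)=\sigma_j(x(T))+z_j(T)$. By Gronwall's inequality, solutions of (\ref{motion}) with bounded initial data are uniformly bounded and have a common Lipschitz constant.

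A map $\alpha:\M\to\M_0$ is a nonanticipative strategy if, for every $t$, the equality $\nu=\nu'$ on $[0,t]$ implies $\alpha[\nu]=\alpha[\nu']$ on $[0,t]$. Let $\N$ be the set of these strategies. Write $J_j[\alpha,\mu]=J_j(\alpha[\mu],\mu)$ and
$$\E(\alpha)=\{\mu\in\M: J_i[\alpha,(\nu_i,\mu_{-i})]\leq J_i[\alpha,\mu]\ \mbox{ for all } i\geq 1,\ \nu_i\in\M_i\}.$$

\begin{De}
An inverse Stackelberg solution is a pair that maximizes $J_0[\alpha,\mu]$ over all $\alpha\in\N$, $\mu\in\E(\alpha)$.
\end{De}

Theorem 4 of \cite{Av} asserts that a solution exists under the following hypotheses, of which the first is a standing assumption made in \cite[Section 3]{Av}.
\begin{itemize}
\item[(H0)] For each initial position, the motions generated by ordinary controls form a closed set in the uniform norm.
\item[(H1)] The functions $\sigma_1,\ldots,\sigma_n$ are concave.
\item[(H2)] For $i\geq 1$, $g_i=g_i^0(t,x,u_{-i})+g_i^1(t,u_0,u_{-i})+g_i^2(t,u)$ with $g_i^0$ concave in $x$.
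\end{itemize}

\begin{Lm}\label{lm_comp}
For every sequence $\beta_k\in\N$ there is $\beta\in\N$ such that, for each $\nu\in\M$, some subsequence of $\beta_k[\nu]$ (depending on $\nu$) converges to $\beta[\nu]$.
\end{Lm}
\begin{proof}
Two controls agree on $[0,t]$ exactly when they give the same value to (\ref{test}) for all $h$ vanishing after $t$. This is a closed condition, so $\N$ is closed in the product $\M_0^{\M}$. By Tychonoff's theorem the sequence has a cluster point $\beta\in\N$. Then $\beta[\nu]$ is a cluster point of $\beta_k[\nu]$ in the metrizable space $\M_0$.
\end{proof}

We call a function of $(t,x,u_0,u)$ \emph{separated} if it has the form $\sum_{j=0}^nF_j(t,x,u_j)$ with continuous $F_j$.

\begin{Lm}\label{lm_cont}
Let $\mu_j^k\to\mu_j$ for $j=0,\ldots,n$. Let $y^k$ and $y$ be corresponding solutions of (\ref{motion}) on $[\tau,T]$ with $y^k(\tau)\to y(\tau)$. If $F$ is separated, or if only one player's control depends on $k$, then $y^k\to y$ uniformly.
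\end{Lm}
\begin{proof}
By the Arzel\`a--Ascoli theorem it suffices to show that any uniform limit $\bar y=(\bar x,\bar z)$ of a subsequence equals $y$. In the integral form of (\ref{motion}) for $y^k$, replace $x^k$ by $\bar x$ in the argument of $F$. The error tends to zero. Under either hypothesis, each coordinate of the resulting integral is a sum of functionals (\ref{test}) evaluated at the $\mu_j^k$, with $h$ independent of $k$. Passing to the limit, we see that $\bar y$ solves the same initial value problem as $y$. Hence $\bar y=y$.
\end{proof}

\section{Existence of Inverse Stackelberg Solutions}\label{sec_ex}
\subsection{Case of One Follower}

Here (H1) and (H2) are not needed. The result is a mixed-strategy counterpart of the existence theorem of \cite{AB}. The time of first deviation, used below, also appears in the punishment construction of \cite{Av}.

\begin{Th}\label{th_one}
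If $n=1$ and {\rm (H0)} holds, then an inverse Stackelberg solution exists.
\end{Th}
\begin{proof}
If $\alpha$ is constant, then $J_1[\alpha,\cdot]$ is continuous by Lemma \ref{lm_cont}, so $\E(\alpha)\neq\varnothing$. Thus we can take a maximizing sequence $\alpha_k\in\N$, $\mu^k\in\E(\alpha_k)$ for the leader. We may assume that the motions $y^k$ of $(\alpha_k[\mu^k],\mu^k)$ converge uniformly to some $y^*$. Each $y^k$ is a uniform limit of ordinary motions, by the density of ordinary controls and Lemma \ref{lm_cont}, both applied to the single control set $P_0\times P_1$. By (H0), $y^*$ is therefore the motion of some pair $(\mu_0^*,\mu^*)$.

For $\nu\in\M$ let $\tau(\nu)$ be the largest $t$ such that $\nu=\mu^*$ on $[0,t]$. Let $\psi_k(\nu)$ equal $\mu^k$ up to time $\tau(\nu)$ and $\nu$ afterwards. If $\nu=\nu'$ on $[0,t]$, then $\min\{\tau(\nu),t\}=\min\{\tau(\nu'),t\}$. Hence $\alpha_k\circ\psi_k\in\N$. Take $\beta$ from Lemma \ref{lm_comp} for this sequence, and let $\alpha^*[\nu]$ equal $\mu_0^*$ up to time $\tau(\nu)$ and $\beta[\nu]$ afterwards. For the same reason $\alpha^*\in\N$. Moreover, $\alpha^*[\mu^*]=\mu_0^*$, so $J_j[\alpha_k,\mu^k]\to J_j[\alpha^*,\mu^*]$ for $j=0,1$.

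It remains to check that $\mu^*\in\E(\alpha^*)$. Fix $\nu$ and a subsequence along which $\alpha_k[\psi_k(\nu)]\to\beta[\nu]$. Up to time $\tau(\nu)$ the motions of $(\alpha_k[\psi_k(\nu)],\psi_k(\nu))$ and of $(\alpha^*[\nu],\nu)$ are $y^k$ and $y^*$ respectively. After that time the follower's control is $\nu$ in all of them, so Lemma \ref{lm_cont} applies on $[\tau(\nu),T]$. Along the subsequence,
\[J_1[\alpha^*,\nu]=\lim J_1[\alpha_k,\psi_k(\nu)]\leq\lim J_1[\alpha_k,\mu^k]=J_1[\alpha^*,\mu^*].\qedhere\]
\end{proof}

\subsection{Case of Many Followers}

Now $n$ is arbitrary and (H0) is not assumed. The leader's problem is to maximize $J_0$ over the set of equilibrium outcomes
$$\Out=\{(\alpha[\mu],\mu):\alpha\in\N,\ \mu\in\E(\alpha)\}\subset\M_0\times\M.$$

\begin{Lm}\label{lm_closed}
If $J_1,\ldots,J_n$ are continuous on $\M_0\times\M$, then $\Out$ is closed.
\end{Lm}
\begin{proof}
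Let $\mu^k\in\E(\alpha_k)$ and $(\alpha_k[\mu^k],\mu^k)\to(\mu_0^*,\mu^*)$. Define $\varphi_k:\M\to\M$ by
\begin{equation}\label{swap}
\varphi_k(\nu)_i(t)=\begin{cases}
\mu_i^k(t), & \nu_i(t)=\mu_i^*(t),\\
\nu_i(t), & \nu_i(t)\neq\mu_i^*(t).
\end{cases}
\end{equation}
The set $\{t:\nu_i(t)=\mu_i^*(t)\}$ is measurable and does not depend on $k$. Multiplying $h$ in (\ref{test}) by its indicator shows that $\varphi_k(\nu)\to\nu$ for every $\nu$.

Since $\varphi_k$ acts pointwise in time, $\alpha_k\circ\varphi_k\in\N$. Take $\alpha^*\in\N$ from Lemma \ref{lm_comp} for this sequence. From $\varphi_k(\mu^*)=\mu^k$ we get $\alpha^*[\mu^*]=\mu_0^*$.

If $\nu=(\nu_i,\mu^*_{-i})$, then $\varphi_k(\nu)$ differs from $\mu^k$ at most in the $i$-th component. Therefore
$$J_i(\alpha_k[\varphi_k(\nu)],\varphi_k(\nu))\leq J_i(\alpha_k[\mu^k],\mu^k).$$
Along a subsequence with $\alpha_k[\varphi_k(\nu)]\to\alpha^*[\nu]$, this gives $J_i[\alpha^*,\nu]\leq J_i[\alpha^*,\mu^*]$. Thus $\mu^*\in\E(\alpha^*)$ and $(\mu_0^*,\mu^*)\in\Out$.
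\end{proof}

We shall use the Fan--Glicksberg theorem \cite{Fan}, \cite{Glicksberg}: a multivalued map of a nonempty convex compact subset of a Hausdorff locally convex space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{Th}\label{th_many}
Suppose that
\begin{itemize}
\item[{\rm (C)}] $J_0,\ldots,J_n$ are continuous on $\M_0\times\M$;
\item[{\rm (Q)}] for some $\bar\mu_0\in\M_0$, the function $\nu_i\mapsto J_i(\bar\mu_0,(\nu_i,\mu_{-i}))$ is quasiconcave for all $i\geq 1$ and $\mu\in\M$.
\end{itemize}
Then an inverse Stackelberg solution exists.
\end{Th}
\begin{proof}
The best reply map
$$\mu\mapsto\prod_{i=1}^n\operatorname*{Argmax}_{\nu_i\in\M_i}J_i(\bar\mu_0,(\nu_i,\mu_{-i}))$$
has nonempty values and a closed graph by (C), and convex values by (Q). So it has a fixed point, which lies in $\E(\alpha)$ for the constant strategy $\alpha\equiv\bar\mu_0$. Hence $\Out$ is nonempty. It is compact by Lemma \ref{lm_closed}, and $J_0$ attains its maximum on it.
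\end{proof}

In terms of the data of the game, we obtain the following corrected form of \cite[Theorem 4]{Av}.

\begin{Co}\label{co}
Let {\rm (H1)} and {\rm (H2)} hold. Suppose in addition that $f=A(t)x+\sum_{j=0}^nb_j(t,u_j)$ and that $g_0,\ldots,g_n$ are separated. Then an inverse Stackelberg solution exists.
\end{Co}
\begin{proof}
Lemma \ref{lm_cont} gives (C). Fix all controls except $\mu_i$. Then $x(t)$ is affine in $\mu_i$. The contributions of $\sigma_i$ and $g_i^0$ to $J_i$ are thus concave in $\mu_i$, that of $g_i^1$ is constant, and that of $g_i^2$ is affine. This gives (Q).
\end{proof}

\section{Counterexamples for Games with Many Followers}\label{sec_counter}

Both games below satisfy (H0)--(H2) and have no inverse Stackelberg solution. In both, $n=2$, $T=1$, $x_0=0$, and nothing depends on $u_0$, so $P_0$ is arbitrary. For $n>2$, add followers with zero payoffs and no influence.

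\begin{Ex}\label{ex_one}
This is a version of the familiar pursuit game with no open-loop saddle point. Let $P_1=P_2=[-1,1]$,
$$\dot x_1=u_1-u_2,\qquad \dot x_2=|x_1|,\qquad \sigma_1=x_2,\qquad\sigma_2=-x_2,$$
and let $\sigma_0$ and all $g_j$ vanish. Conditions (H1) and (H2) are clear. Under ordinary controls $x_1$ runs over all $2$-Lipschitz functions with the given initial value, and $x_2$ depends continuously on $x_1$. So (H0) holds.

For any mixed profile, $J_1=-J_2=\int_0^1|x_1|\,dt$. If this number is positive, follower 2 gains by switching to the control $\mu_1$, which makes it zero. If it is zero, follower 1 gains by switching to one of the constant controls $\pm1$, since the two resulting functions $x_1$ differ by $2t$ and cannot both vanish. Thus $\E(\alpha)=\varnothing$ for every $\alpha$.
\end{Ex}

\begin{Ex}\label{ex_two}
Here equilibria exist, but the leader's supremum is not attained, as in the classical chattering examples of Bolza and Young. Let $u_1=(v,w)\in[-1,1]\times[0,1]$ and $u_2\in[-1,1]$. Put $D=\max\{|v|,|u_2|,|v-u_2|\}\in[0,2]$ and
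$$\dot x=u_2,\qquad g_0=|v|-x^2,\qquad g_1=w(2-D),\qquad g_2=0,$$
and let all $\sigma_j$ vanish. Conditions (H1) and (H2) hold with $g_1=g_1^2$.

To check (H0), note that $D\geq\max\{|v|,|u_2|\}$, with equality when $vu_2\geq0$. So $(u_2,|v|,g_1)$ lies in the convex compact set
$$K=\{(p,q,r):|p|\leq1,\ 0\leq q\leq 1,\ 0\leq r\leq 2-\max\{|p|,q\}\}.$$
Every point of $K$ is obtained by a Borel choice of controls: take $u_2=p$, $w=r/(2-\max\{|p|,q\})$, and $v=q$ if $p\geq 0$, $v=-q$ otherwise. Hence, under ordinary controls, $(x,\,z_0+\int x^2dt,\,z_1)$ runs over all Lipschitz functions with the given initial value and with derivative in $K$. This set is closed, and (H0) follows.

Let $w=1$, and let $v=u_2$ equal $1$ and $-1$ alternately on intervals of length $1/k$. Then $g_1=1$, and follower 1 cannot do better, because $D\geq|u_2|=1$. Follower 2 is indifferent. This is an equilibrium with $J_0\geq1-k^{-2}$. Since $J_0\leq 1$ always, a solution would be an equilibrium $\mu$ with $J_0=1$.

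For such $\mu$ we have $x\equiv0$. For almost all $t$ the measure $\mu_2(t)$ then has mean zero, and $\mu_1(t)$ is concentrated on $\{|v|=1\}$. Put $m(t)=\int|u_2|\,\mu_2(t,du_2)\leq1$. If $|v|=1$, then $D=1+\max\{0,-vu_2\}$, and the $\mu_2(t)$-mean of $D$ is $1+m(t)/2$. So $J_1\leq\int_0^1(1-m/2)\,dt$. The constant control $(v,w)=(0,1)$ gives follower 1 the payoff $\int_0^1(2-m)\,dt$, which is larger by at least $1/2$. Thus $\mu$ is not an equilibrium, and there is no solution.
\end{Ex}

Example \ref{ex_one} satisfies (C) by Lemma \ref{lm_cont}, and Example \ref{ex_two} satisfies (Q) because each follower's payoff is affine in his own control. So neither condition of Theorem \ref{th_many} can be omitted, even in the presence of (H0)--(H2). The same is true of the two additional assumptions of Corollary \ref{co}: the first example violates only the linearity in $x$, and the second only the separation of $g_1$.

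The examples also locate the gap in \cite{Av}. The proof there asserts, without justification, that a certain multivalued map $\mathcal{G}$ has convex values and a closed graph. When the leader has no influence, $\mathcal{G}$ reduces to the followers' best reply map. In Example \ref{ex_one} the best replies of follower 1 to $u_2\equiv0$ are the two constants $\pm1$, so convexity fails. In Example \ref{ex_two} any limit point of the chattering equilibria has $J_0=1$ and is not an equilibrium, so the graph is not closed.

\end{document}
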